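# A Constant-Time Dichotomy for Dynamic Consistent Query Answering with Primary Keys and Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A database that violates its primary keys receives a stream of insertions and deletions. After each of them we must report whether a fixed query holds in all repairs. For Boolean conjunctive queries without self-joins, we determine exactly when this is possible in constant amortized time per update, starting from the empty database and allowing polynomially small error probability. The query must have an acyclic attack graph and satisfy a further decidable condition, which we call being *anchored*. For these queries we give a randomized algorithm that processes $n$ updates in total time $O(n)$, however inconsistent the database becomes. Every other query in the class needs amortized time $(\log n)^{\Omega(1)}$. The lower bounds hold in the cell-probe model and use no complexity assumption. The classification applies to both set-based and cardinality-based repairs, which coincide for primary keys.

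## 1 Introduction

In *consistent query answering* (CQA), a query on an inconsistent database is considered true when it holds in every repair [2]. For primary keys, a repair keeps one fact from each *block* of facts with the same key. It makes no difference whether the set of deleted facts is minimized under inclusion or in cardinality. For conjunctive queries without self-joins, Koutris and Wijsen [11] classified the complexity of CQA on a static database. In particular, they showed that CQA is first-order expressible exactly when the *attack graph* of the query is acyclic.

Lopatenko and Bertossi [12] began the study of CQA under updates. They consider a consistent instance followed by a short update sequence, and obtain polynomial-time and fixed-parameter algorithms for cardinality-based repairs. They close by raising the fully dynamic problem, in the spirit of [13]: the instance may be inconsistent at all times, and the algorithm keeps data structures from one update to the next. We address this problem and ask when constant time per update can be achieved.

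In the examples, all variables are existentially quantified and the key of an atom is written before a bar. In an atom without a bar, all positions belong to the key.

**Example 1.** The query $q_1=\{R(x\mid y),\,A(y)\}$ is consistently true iff some block of $R$ has all its $y$-values in $A$. This is a first-order condition, and the ordinary answer to $q_1$ is easily maintained with counters. However, one update of $A$ may matter to many blocks. We will see that the consistent answer cannot be maintained in constant time. □

**Example 2.** Let $q_2=\{R(z\mid x,y),\,S(z,x\mid u),\,T(z,y\mid u)\}$. A block of $R$ is a bipartite graph, and $S,T$ assign colors to its vertices. The query is consistently true iff, in one of these graphs, every vertex has exactly one color and the ends of every edge have equal colors. Recoloring a vertex affects many edges. Still, one can give the edges random weights and maintain the weighted sum of the color differences in constant time.

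Now let $q_3=q_2\cup\{E(z,x,y,u)\}$. A graph with $s^2$ edges can be given a new color by $O(s)$ updates, after which $s^2$ other facts of $E$ become relevant. For $q_3$, constant time is impossible. □

The closest earlier result is the dichotomy of Berkholz, Keppeler and Schweikardt [3] for ordinary query answering. A Boolean conjunctive query without self-joins has constant update time if it is *hierarchical*. Otherwise it needs polynomial update time, assuming the online matrix-vector conjecture. Their later work [4] treats constraints that the database is promised to satisfy. For CQA, being hierarchical is neither sufficient ($q_1$) nor necessary ($q_2$). We know of no earlier classification of update times for CQA.

In Section 2 we define anchored queries and state the dichotomy. In Section 3 we give a randomized algorithm with constant amortized time for anchored queries with an acyclic attack graph. Its main part maintains a universal condition on a block, although one update may change what arbitrarily many facts of the block join with. In Section 4 we prove that all other Boolean conjunctive queries without self-joins need time $(\log n)^{\Omega(1)}$. These bounds are unconditional. This matters because several hypotheses used for dynamic lower bounds have recently been refuted [1].

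All results concern data complexity, so hidden constants depend on the query.

## 2 Semantics for Dynamic Consistent Query Answering

Each relation has one primary key, which is a possibly empty set of positions. An instance $D$ is a finite set of facts. A *block* is a maximal set of facts of one relation that agree on the key, and a *repair* selects one fact from each block.

A *query* $q$ is a nonempty finite set of atoms with distinct relation names. Atoms may contain constants and repeated variables. We write $\mathrm{vars}(F)$ for the variables of an atom $F$, and $\mathrm{key}(F)$ for those in key positions. A *solution* of a set of atoms is a valuation that maps all of them to facts. The query is *consistently true* if it has a solution in every repair. For $L\subseteq q$, we write $L[p]$ for the result of applying a partial valuation $p$.

**Definition 1.** An algorithm for *dynamic CQA for $q$* is given $n$ and then receives at most $n$ insertions and deletions of facts, starting from the empty instance. After each update it reports whether $q$ is consistently true. For every update sequence, all reports must be correct with probability at least $1-1/n$. Its *amortized time* is the largest expected total time on such a sequence, divided by $n$. □

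An initial instance is loaded by insertions, and a change of an attribute value counts as two updates. Words have $\Theta(\log n)$ bits, and constants are integers of $O(\log n)$ bits. For upper bounds we use a RAM with constant-time dictionaries, implemented by arrays as in [3]. Lower bounds hold in the cell-probe model, where only memory accesses are charged.

A set $X$ of variables is *closed under* an atom $F$ if $\mathrm{key}(F)\subseteq X$ implies $\mathrm{vars}(F)\subseteq X$. Let $\mathrm{cl}_L(X)$ be the least superset of $X$ closed under all atoms of $L$. An atom $A$ *determines $u$ within $L$* if $u\in\mathrm{cl}_L(\mathrm{vars}(A))$. If the relations of $L$ satisfy their keys, then a tuple of $A$ fixes the values of these variables in any solution. They can be found by constantly many key lookups, which we call *chasing* the tuple.

Two variables are adjacent if they occur in a common atom.

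**Definition 2.**

(a) A *zone* is a nonempty connected set $Z$ of variables. Let $\mathrm{at}(Z)$ be the set of atoms that meet $Z$, and let $\partial Z=\mathrm{vars}(\mathrm{at}(Z))\setminus Z$. An *entry* of $Z$ is an atom of $\mathrm{at}(Z)$ whose key is disjoint from $Z$.

(b) Let $Z_1,\dots,Z_k$, $k\ge1$, be zones that either all have no entry, or all have the same atom $F$ as their only entry. If $K=\bigcap_h\mathrm{at}(Z_h)$ is nonempty, it is a *cluster*, without entry or with entry $F$, respectively. Its *interface* consists of the variables shared by $K$ and $q\setminus K$, together with $\mathrm{key}(F)$ in the second case.

(c) The query is *anchored* if, for every cluster $K$, every atom of $K$ determines the whole interface within $K$. □

We will often use that the complement of a zone is closed under every atom that is not an entry of the zone.

We also recall attacks [17, 11]. Let $F^+=\mathrm{cl}_{q\setminus\{F\}}(\mathrm{key}(F))$. Then $F$ *attacks* $G\ne F$ if some sequence of atoms leads from $F$ to $G$ with consecutive atoms sharing a variable outside $F^+$. The attacks form the *attack graph*. If this graph has a cycle, then two atoms attack each other [11, Lemma 4].

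**Theorem 1.** *Let $q$ be a Boolean conjunctive query without self-joins, with one primary key per relation. If $q$ is anchored and its attack graph is acyclic, then dynamic CQA for $q$ has a randomized algorithm with amortized time $O(1)$. Otherwise every algorithm in the sense of Definition 1 has amortized time $\Omega((\log n)^{1/(|q|+3)})$.*

The theorem follows from Theorems 2, 3 and 4 below. Its condition is decidable, since a query has finitely many zones.

**Example 3.** (Examples 1 and 2 continued) In $q_1$, the zone $\{y\}$ has the single entry $R$. The cluster $\{R,A\}$ has interface $\{x\}$, which $A$ does not determine.

The query $q_2$ is anchored, and its only attacks go from $R$ to $S$ and $T$. In $q_3$, the zones $\{x\}$ and $\{y\}$ both have the single entry $R$. Together they give the cluster $\{R,E\}$, within which $R$ does not determine the interface variable $u$. No single zone shows that $q_3$ is not anchored.

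The query $\{R(x\mid y),S(y\mid x)\}$ is anchored, but its atoms attack each other. □

Consider now a query $q(\bar x)$ with free variables, where updates are interleaved with requests to test whether a given tuple is a consistent answer. Let $q^*=q\cup\{S(\ \mid\bar x),S'(\ \mid\bar x)\}$, regarded as a Boolean query, where $S,S'$ are new relations with empty keys.

**Corollary 1.** *For a conjunctive query $q(\bar x)$ without self-joins, updates and tests can be supported in constant amortized time, in the model of Definition 1, iff $q^*$ is anchored and has an acyclic attack graph.*

**Proof:** The query $q^*$ is consistently true iff $S$ and $S'$ consist of the same single tuple and this tuple is a consistent answer to $q$. So each problem simulates the other with constant overhead. □

## 3 Dynamic Complexity of CQA: The Upper Bound

We begin with two lemmas about zones.

**Lemma 1.** *(a) $F$ attacks $G\neq F$ iff $G\in\mathrm{at}(Z)$ for a zone $Z$ whose only entry is $F$.*

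*(b) Let $q$ be anchored with an acyclic attack graph. Let $Z_1,Z_2$ be zones with at most one entry each, such that some atom meets both. Then $Z_1\cup Z_2$ is a zone with at most one entry. It has exactly one if both $Z_1$ and $Z_2$ do.*

**Proof:** (a) If $F$ is the only entry of $Z$, then $Z$ is disjoint from $F^+$, and the connectedness of $Z$ gives the attack. Conversely, the shared variables along an attack lie in one component $Z$ of the complement of $F^+$. The atom $F$ is an entry of $Z$. Any other atom meeting $Z$ has a key variable outside $F^+$, and this variable lies in $Z$.

(b) The union is connected, and each of its entries is an entry of $Z_1$ or $Z_2$. The claim is immediate unless these zones have distinct entries $F_1,F_2$. In that case $F_1$ is an entry of the union iff $F_1\notin\mathrm{at}(Z_2)$, and symmetrically for $F_2$. By (a) and acyclicity, at least one of the two is an entry.

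Suppose both are. The connected set $Z_2$ meets an atom of $\mathrm{at}(Z_1)$ and the atom $F_2\notin\mathrm{at}(Z_1)$. Hence some $u\in Z_2$ is in the interface of $\mathrm{at}(Z_1)$, and $F_1$ determines $u$ within $\mathrm{at}(Z_1)$. But the complement of $Z_2$ contains $\mathrm{vars}(F_1)$ and is closed under $\mathrm{at}(Z_1)$. This is a contradiction. □

The next lemma is a form of the known fact that unattacked variables can be instantiated independently of the repair [17, 11]. We prove the form that we need.

**Lemma 2.** *Let $X$ be a set of variables, let $L\subseteq q$ contain all atoms meeting $X$, and let $p$ be a valuation of $\mathrm{vars}(L)\setminus X$. Let $Y\subseteq X$ be disjoint from every zone that is contained in $X$ and has exactly one entry. Then $L[p]$ is consistently true iff $L[p,y]$ is consistently true for some valuation $y$ of $Y$.*

**Proof:** Only the forward direction needs an argument. For a repair $r$, let $\mathrm{Ans}(r)$ be the set of restrictions to $Y$ of the solutions of $L[p]$ in $r$. Suppose a solution $\theta$ in $r$ uses the fact $f=\theta(F)$, and $r'$ is obtained by replacing $f$ with another fact $f'$ of its block. We claim that $\mathrm{Ans}(r')\subseteq\mathrm{Ans}(r)$.

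It suffices to consider a solution $\theta'$ in $r'$ that uses $f'$. In the set of variables on which $\theta$ and $\theta'$ differ, let $Z$ be the component meeting $F$. Any other atom meeting $Z$ is mapped to two distinct facts of $r$, so its key meets $Z$. Thus $F$ is the only entry of $Z$, and $Z\cap Y=\emptyset$. The valuation equal to $\theta$ on $Z$ and to $\theta'$ elsewhere is a solution in $r$ that agrees with $\theta'$ on $Y$. This proves the claim.

Given repairs $r_1,r_2$, start from $r_1$. As long as a solution uses a fact outside $r_2$, replace that fact by the one that $r_2$ selects. This ends in a repair $r$ with $\mathrm{Ans}(r)\subseteq\mathrm{Ans}(r_1)\cap\mathrm{Ans}(r_2)$. So an inclusion-minimal set $\mathrm{Ans}(r)$ is contained in all the others. It is nonempty if $L[p]$ is consistently true. □

For the rest of this section, $q$ is anchored and has an acyclic attack graph.

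### 3.1 Upper bound: decomposing a zone

A zone $Z$ is *proper* if it has at most one entry and $\partial Z$ equals the interface of the cluster $\mathrm{at}(Z)$. Its *view* $V_Z$ is the set of valuations $p$ of $\partial Z$ for which $\mathrm{at}(Z)[p]$ is consistently true. We will maintain all these views, by induction on $|Z|$.

Fix a proper zone $Z$ and put $P=\partial Z$.

- If $Z$ has no entry, let $X=Z$. Let $\mathcal Z$ consist of the maximal members among the zones in $X$ with exactly one entry.
- If $Z$ has the entry $F$, let $X=Z\setminus\mathrm{vars}(F)$. Let $\mathcal Z$ consist of the maximal members among the zones in $X$ with at most one entry.

Put $Y=X\setminus\bigcup\mathcal Z$. The members of $\mathcal Z$ are smaller than $Z$, and by Lemma 1(b) no atom meets two of them.

They are also proper. Indeed, let $Z'\in\mathcal Z$, and suppose that $u\in\partial Z'$ occurs only in $\mathrm{at}(Z')$ and is not in the key of an entry of $Z'$. Then $u$ does not occur in an entry of $Z$, and $u\notin P$ because $Z$ is proper. So $Z'\cup\{u\}$ is a larger zone in $X$ with the same entries, which is impossible.

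We replace the atoms of $\mathrm{at}(Z)$, other than its entry, by new atoms called *parts*.

- Each $Z'\in\mathcal Z$ gives a part that *stands for* $\mathrm{at}(Z')$ and has *interior* $Z'$. Its variables are $\partial Z'$ and its relation is $V_{Z'}$. Its key is the key of the entry of $Z'$, or all of $\partial Z'$ if there is no entry.
- Each remaining atom $A$ gives a part that stands for $A$, has the same variables and key, and has empty interior. Its relation consists of the valuations $\theta$ such that $\{\theta(A)\}$ is a block of $D$.

The relations of the parts satisfy their keys. For a view with an entry, this holds because each of its tuples extends to a solution in any fixed repair, and the entry determines the interface. Relations of the second kind are maintained in constant time by keeping a list for each block.

**Lemma 3.** *(a) Let $p$ be a valuation of $\mathrm{vars}(\mathrm{at}(Z))\setminus X$, and let $L_0$ be $\mathrm{at}(Z)$ without its entry, if any. Then $L_0[p]$ is consistently true iff $p$ extends to a solution of the parts.*

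*(b) Let $L$ be a set of parts, together with the entry of $Z$ if there is one. Suppose that $L$ stands for a cluster with the same entries as $Z$. Then every member of $L$ determines the interface of this cluster within $L$.*

**Proof:** (a) Apply Lemma 2. Once $Y$ is instantiated, the subqueries for which the parts stand share no variables. Their conjunction is therefore consistently true iff each of them is.

(b) Let $A\in L$ and $C=\mathrm{cl}_L(\mathrm{vars}(A))$. Add to $C$ the interiors of those parts of $L$ whose variables all lie in $C$. The resulting set is closed under the atoms of the cluster, and contains the variables of the atoms for which $A$ stands. Since $q$ is anchored, it contains the interface. No interior variable belongs to the interface, so $C$ contains it too. □

It remains to maintain $V_Z$ under single changes to the relations of the parts and of the entry. When one update of $D$ changes several tuples of a part, we process the deletions first, so that its key is never violated.

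### 3.2 Upper bound: zones without an entry

Here we use the method of higher-order deltas [10].

**Lemma 4.** *If $Z$ has no entry, then $V_Z$ can be maintained in constant time per change to a part. Each change affects at most one tuple of $V_Z$.*

**Proof:** Call a set $L$ of parts a *group* if it stands for $\mathrm{at}(Z')$ for some zone $Z'$ without entry. Write $\partial L$ for the interface of that cluster. For each group $L$ and valuation $p$ of $\partial L$, we maintain the number $\#_L(p)$ of solutions of $L$ that extend $p$. The set of all parts is a group with interface $P$. By Lemma 3(a), its positive counts describe $V_Z$.

Suppose a tuple $a$ of $A\in L$ is inserted or deleted. By Lemma 3(b), the set $C=\mathrm{cl}_L(\mathrm{vars}(A))$ contains $\partial L$. Chase $a$ while it is present. This finds the only valuation $c$ of $C$ that extends $a$ and satisfies the parts of $L$ lying inside $C$. If there is none, no count of $L$ changes.

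Divide the other parts of $L$ into classes $L'$ connected through variables outside $C$. The variables of $L'$ outside $C$ occur only in $L'$. Together with the interiors of its parts, they form a zone. This zone has no entry, because $C$ is closed. So $L'$ is a group. Moreover $\partial L'=\mathrm{vars}(L')\cap C$, since every variable of $C$ occurs in a part lying inside $C$.

Thus the only count of $L$ that changes is $\#_L(c|_{\partial L})$, and it changes by $\pm\prod_{L'}\#_{L'}(c|_{\partial L'})$. The factors do not involve $A$ and are already stored. □

### 3.3 Upper bound: zones with an entry

Let $F$ be the entry of $Z$, and put $W=P\cup\mathrm{vars}(F)\cup Y$. The *tuples* of $F$ are the facts that match $F$, regarded as valuations. Their relation is the only one that may violate its key. For a part $G$, let $I_G$ be the closure of $P\cup\mathrm{vars}(G)$ under the parts, and define
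$$K_G=\{F\}\cup\{A\text{ a part}:\ \mathrm{vars}(G)\subseteq I_A\}.$$
Then $G\in K_G$, and $K_A\subseteq K_G$ for every part $A\in K_G$.

**Lemma 5.** *(a) Every member of $K_G$ determines all variables of $K_G$ within $K_G$.*

*(b) The parts can be listed as $G_1,\dots,G_\ell$ so that, with $G_0=F$, each $u\in\mathrm{key}(G_t)$, $t\ge1$, occurs in some $G_j\in K_{G_t}$ with $j<t$.*

**Proof:** Let $I$ be closed under the parts, with $P\subseteq I\subsetneq W$. Let $Z_I$ consist of $W\setminus I$ and the interiors of the parts not lying inside $I$. The atoms other than $F$ that meet $Z_I$ are exactly those for which these parts stand, and all their keys meet $Z_I$.

Each component of $Z_I$ contains a variable of $W\setminus I$. A component disjoint from $\mathrm{vars}(F)$ would be a zone in $X$ without entry that meets $Y$, contrary to the definition of $Y$. So every component meets $F$, and $Z_I$ is a single zone whose only entry is $F$. In particular $\mathrm{vars}(F)\not\subseteq I$. It follows that the closure of $P\cup\mathrm{vars}(F)$ under the parts is $W$.

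(a) A part $A\notin K_G$ lies inside $I_A$, while no part of $K_G$ does. Hence $K_G$ stands for
$$\mathrm{at}(Z)\cap\bigcap_{A\notin K_G}\mathrm{at}(Z_{I_A}),$$
which is a cluster with entry $F$. Let $C$ be the closure, within $K_G$, of the variables of one of its members. By Lemma 3(b), $C$ contains the interface. So it contains $\mathrm{key}(F)$, and then $\mathrm{vars}(F)$.

The set $C\cup(W\setminus\mathrm{vars}(K_G))$ contains $P$, because $Z$ is proper. It also contains all variables of the parts outside $K_G$. It is therefore closed under all parts, and so equals $W$. This gives $C=\mathrm{vars}(K_G)$.

(b) Suppose some parts have been listed. Choose an unlisted $G$ with $K_G$ inclusion-minimal. By (a), some unlisted $G'\in K_G$ has its key among the variables of $F$ and of the listed members of $K_G$. Minimality gives $K_{G'}=K_G$, so $G'$ can be listed next. □

For each $u\in\mathrm{key}(G_t)$ fix an index $j=\sigma(t,u)$ as in (b). We call it a *supplier* of $t$. By (b), a tuple $f$ of $F$ extends to at most one solution $\theta_f$ of the parts.

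Call a block of $F$'s relation *good* if all its facts match $F$, all the solutions $\theta_f$ exist, and they agree on $P$. By Lemma 3(a), $V_Z$ consists of the $P$-values of the good blocks. We will see that each change requires checking only one block. The difficulty is to do so without scanning the block.

**Certificates.** For each $t\ge1$ we keep a family of solutions of $K_{G_t}$, called *$t$-certificates*, no two of which share a tuple. Certificates are added as described in Lemma 7. A certificate is discarded only when one of its tuples is deleted. A deletion discards at most one $t$-certificate, and each surviving one has its own $F$-tuple. Hence **only $O(n)$ certificates are ever added or discarded.**

The *state* of a block consists of its tuples and of the certificates that use them. If a $t$-certificate in the state uses the $G_t$-tuple $a$, we say that $a$ is *held*. We denote the $F$-tuple of that certificate by $\rho_t(a)$.

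We evaluate a tuple $f$ of the block using held tuples only. Put $a_0(f)=f$. Define the key value $\kappa_t(f)$ by
$$\kappa_t(f)(u)=a_{\sigma(t,u)}(f)(u).$$
Let $a_t(f)$ be the held $G_t$-tuple with this key. If there is none, $a_t(f)$ is a formal symbol $\langle\kappa_t(f)\rangle$, called a *gap at level $t$*, and the evaluation stops.

A state is *$t$-regular* if it has no gaps below level $t$ and, for every $h\le t$ and every supplier $j$ of $h$,
$$a_j(f)=a_j(f')\ \Longrightarrow\ \kappa_h(f)=\kappa_h(f').$$
In such a state,
$$a_h(\rho_h(a))=a\quad\text{for every held }G_h\text{-tuple }a,\ 1\le h\le t.\tag{1}$$
Indeed, the suppliers of a part in $K_{G_h}$ again belong to $K_{G_h}$, and the parts satisfy their keys. By induction on the level, the evaluation of $\rho_h(a)$ agrees with its certificate on the members of $K_{G_h}$ up to level $h$.

A *column* of level $h$ is a function $f\mapsto a_h(f)(u)$, where $u\in\mathrm{vars}(G_h)$.

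**Lemma 6.** *For each $t$ there is a data structure that represents a $t$-regular state of a block. It can be refreshed to any later $t$-regular state in time $O(1+\delta)$, given the $\delta$ intervening changes of the state. It supports the following operations in constant amortized time.*

*(i) Find a tuple with a gap at level $t$, or report that there is none.*

*(ii) If there is no such gap, test whether two columns are equal, whether a column is constant, or whether a column is a function of $a_j$. All levels involved are at most $t$.*

*A test of a true statement succeeds. A test of a false statement succeeds with probability at most $n^{-3}$. The output of (i) and the running time do not depend on the random choices.*

**Proof:** The tests are random linear fingerprints, as in [7]. Give each tuple $f$ an independent uniform number $r(f)\in\{1,\dots,n^3\}$. For $1\le j\le t$, put $r_j(f)=r(f)$, except that for every held $G_j$-tuple $a$,
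$$r_j(\rho_j(a))=r(\rho_j(a))-\sum_{f:\,a_j(f)=a}r(f).$$
The *weight* of $f$ is the integer vector $w(f)=(1,r(f),r_1(f),\dots,r_t(f))$. We store:

- a private copy of the state, with the weights;
- the totals $\mathrm{tot}_h(a)=\sum_{a_h(f)=a}w(f)$ for $h\le t$, including those of gaps;
- the sum $\sum_f w(f)$, and the sum $\sum_f w(f)c(f)$ for every column $c$, in which a gap contributes $0$.

The sums are adjusted whenever a total changes. Adding, removing or reweighting one tuple $f$ takes constant time, by evaluating $f$.

*Tests.* For equality we test $\sum_f r(f)(c(f)-c'(f))=0$. For constancy we test $\sum_f r(f)(c(f)-c(f_0))=0$, with any tuple $f_0$. Every column is a function of $a_0$. For $j\ge1$ we test whether
$$\sum_f r_j(f)c(f)=\sum_f r(f)\bigl(c(f)-c(\rho_j(a_j(f)))\bigr)$$
vanishes. In each case, using (1) for the last, the expression is the zero linear form in $r$ exactly when the statement is true. A nonzero form vanishes with probability at most $n^{-3}$.

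*Refreshing.* Primes refer to the new state. First subtract from the totals the tuples that have left the block. For the tuples present in both states, we compute for $h=1,\dots,t$ the table of *transitions*
$$T_h(a,a')=\sum\{w(f):\ a_h(f)=a,\ a'_h(f)=a'\},\qquad a\ne a'.$$
We use the old weights and keep only entries whose first coordinate is positive. The table $T_0$ is empty. There are two kinds of transitions.

1. *The key changes.* Order $\mathrm{key}(G_h)$, and let $u$ be the first variable on which $\kappa_h(f)$ and $\kappa'_h(f)$ differ. Then $f$ is counted in an entry $T_j(b,b')$ with $j=\sigma(h,u)$. By (1) and the regularity of both states, all tuples counted in this entry have the same pair
$$a=a_h(\rho_j(b)),\qquad a'=a'_h(\rho'_j(b')).$$
So, for each $u$, we scan $T_{\sigma(h,u)}$ and compute this pair for each entry. We add the entry to $T_h(a,a')$ if $u$ is the first variable on which the two keys differ. Each tuple whose key changes is counted exactly once.

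2. *The key stays the same, but the held tuple or gap for it changes from $a$ to $a'$.* The changes of the state identify at most $\delta$ such keys. The weight of the transition is $\mathrm{tot}_h(a)$ minus the weight of the transitions of the first kind that leave $a$.

By induction on $h$, each table has $O(\delta)$ entries and is computed in time $O(1+\delta)$. We apply the transitions to the totals, update the private copy, and add the new tuples of the block with provisional weights $(1,r(f),\dots,r(f))$.

Finally we correct the coordinates $r_j$. They can be wrong only at the old or new $\rho_j(a)$ of a tuple $a$ whose certificate or total has changed. This takes $O(\delta)$ reweightings, none of which alters $r$.

*Finding a gap.* The first coordinates of the totals let us keep a list of the gaps that occur. To find a tuple with a given gap, we keep a list $H(\kappa)$ for each key value $\kappa$ of $G_t$, with this invariant:

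> For each $f$, the list $H(\kappa_t(f))$ contains a pair $(j,a_j(f))$ in which $j$ is $0$ or a supplier of $t$.

During a refresh, a new tuple $f$ adds $(0,f)$ to $H(\kappa'_t(f))$. For each supplier $j$, every entry $T_j(b,b')$ adds $(j,b')$ to $H(\kappa'_t(\rho'_j(b')))$. A tuple not covered by these rules has unchanged values at all suppliers, so its old pair still serves.

To find a tuple with key value $\kappa$, inspect a pair $(j,b)$ in $H(\kappa)$. Its candidate is $\rho_j(b)$ if $j\ge1$ and $b$ is still held, or $b$ itself if $j=0$ and $b$ is still in the block. Return the candidate if it exists and has key value $\kappa$. Otherwise, by regularity, the pair serves no tuple, and we discard it and continue. Each discarded pair is charged to its insertion. □

**Lemma 7.** *Suppose that $Z$ has an entry and that all tests of Lemma 6 give correct results. Then $V_Z$ can be maintained through $O(n)$ changes in total time $O(n)$. Each change affects at most two tuples of $V_Z$.*

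**Proof:** After a change to the relation of $F$, we check the block concerned. Suppose instead that a tuple $a$ of a part $G$ is inserted or deleted. A block can become good, or cease to be good, only if one of its solutions uses $a$. By Lemma 5(a), $G$ determines $\mathrm{key}(F)$, and the atom $F$ is not needed to derive its own key. So chasing $a$ through the parts, while $a$ is present, identifies at most one block to check.

For each block we count the facts that do not match $F$, log the changes of its state, and keep the structures of Lemma 6 for $t=0,\dots,\ell$. A block is checked as follows.

1. Reject if it has become empty or contains a fact that does not match $F$. Otherwise refresh structure $0$.
2. For $t=1,\dots,\ell$:
   - Using structure $t-1$, test that each column making up $\kappa_t$ is a function of $a_j$, for every supplier $j$ of $t$. Reject if a test fails. Otherwise the state is $t$-regular, and we refresh structure $t$.
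   - While some $f$ has a gap at level $t$, chase $f$ through the full relations of the parts in $K_{G_t}$. Reject if this gives no solution of $K_{G_t}$, or a solution that shares a tuple with an existing $t$-certificate. Otherwise add the solution as a $t$-certificate and refresh structure $t$.
3. Accept iff any two columns of the same variable are equal and the columns of the variables in $P$ are constant.

If the block is accepted, then for each $f$ the tuples $a_t(f)$ fit together into a solution, and these solutions agree on $P$. So the block is good, and evaluating one tuple gives its $P$-value.

Conversely, let the block be good. By induction on $t$, each $a_t(f)$ is either the tuple used by $\theta_f$ or the gap with its key. For a supplier $j\geq 1$ of $t$, the variables of $G_j$ and $P$ determine those of $G_t$ through the parts. Since $P$ is constant on the block, the tests in step 2 succeed. Every chase succeeds as well.

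Suppose that the solution found for a tuple $f$ with a gap shared a tuple with a $t$-certificate. By Lemma 5(a), the two would agree on $\mathrm{key}(F)$. The certificate would then be a restriction of $\theta_{f'}$ for some $f'$ in the same block. Now $\theta_f$ and $\theta_{f'}$ agree on $P$ and on a member of $K_{G_t}$, so they agree on $G_t$. The tuple needed by $f$ would thus be held, contrary to the gap. Hence step 2 does not reject, and step 3 accepts.

A check costs $O(1)$, plus the work for new certificates, refreshes and searches for gaps. The logs of all blocks have total length $O(n)$, and each structure processes each entry of its log once. Lemma 6 gives the time bound. □

**Theorem 2.** *If $q$ is anchored and its attack graph is acyclic, then dynamic CQA for $q$ has a randomized algorithm with amortized time $O(1)$.*

**Proof:** Add a new variable $z_0$ to the key of every atom, and give it one fixed value in all facts. Zones not containing $z_0$ keep their atoms and entries. A zone containing $z_0$ meets all atoms and has no entry. So both hypotheses are preserved. The set of all variables is now a proper zone with $\partial Z=\emptyset$, and its view is the required answer.

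Maintain the views by induction, using Lemmas 4 and 7. The depth of the induction depends only on $q$. The execution in which all tests give correct results takes time $O(n)$, and its sequence of $O(n)$ tests does not depend on the random numbers. The actual execution departs from it with probability $O(n^{-2})$. We stop the computation if it exceeds the time bound. □

## 4 Dynamic Complexity of CQA: The Lower Bounds

Both reductions use the following device. Given a zone $Z$, we write an index into the values of all variables of $Z$. Since $Z$ is connected, the facts that a solution uses for $\mathrm{at}(Z)$ must all carry the same index. Moreover, in every atom of $\mathrm{at}(Z)$ that is not an entry, the key already carries this index.

### 4.1 Lower bound: attack cycles

Pătraşcu and Demaine [16, Theorem 2.4] proved that maintaining a graph on $\nu$ vertices under edge insertions, edge deletions and connectivity queries takes amortized $\Omega(\log\nu)$ probes to cells of $O(\log\nu)$ bits. This holds even if the graph is always a disjoint union of paths and error probability $\nu^{-\Omega(1)}$ is allowed. We combine it with the encoding used for L-hardness in [11, Lemma 7].

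**Theorem 3.** *If the attack graph of $q$ has a cycle, then dynamic CQA for $q$ needs amortized time $\Omega(\log n)$.*

**Proof:** Let $F$ and $G$ attack each other. By Lemma 1(a), there are zones $Z_F,Z_G$ that both meet $F$ and $G$, with only entry $F$ and $G$, respectively. Let $\theta_{a,b}(x)$ be the pair whose first component is $a$ if $x\in Z_G$, whose second component is $b$ if $x\in Z_F$, and whose other components are $\bot$.

Represent a bipartite graph by the facts $\theta_{a,b}(q)$ for all its edges $(a,b)$. With a counter for each fact, an edge update takes $O(1)$ database updates. The blocks of $F$ correspond to the non-isolated left vertices, and those of $G$ to the non-isolated right vertices. All other relations satisfy their keys.

A repair therefore chooses an incident edge at each non-isolated vertex. It satisfies $q$ iff some edge is chosen at both ends. In a tree this is unavoidable, as there are more vertices than edges. In a component with a cycle it can be avoided, by orienting the cycle and directing all other vertices towards it. So $q$ is consistently true iff some component is a tree with at least one edge.

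Given a union of paths, take two copies $x^+,x^-$ of each vertex $x$. Add the edges $x^+y^+$ and $x^-y^-$ for each edge $xy$, and add $2-\deg(x)$ edges between $x^+$ and $x^-$. Subdivide every edge. The result is bipartite, each path has become one cycle, and an edge update causes $O(1)$ changes.

To ask whether $x$ and $y$ are connected, temporarily attach a new $4$-cycle at $x^+$ and delete one edge of the old cycle at $y^+$. A tree component appears iff $x$ and $y$ are not connected. □

### 4.2 Lower bound: queries that are not anchored

Write $[U]=\{1,\dots,U\}$. Consider a family of *rows* $R_i\subseteq[U]^k$, for $i\in\mathcal I$, and a set $v\subseteq[U]^k$. A *test* of $i$ asks whether $R_i\cap v=\emptyset$. A *box* of side $s$ consists of $k$ lists of $s$ elements of $[U]$. Its $s^k$ *points*, which need not be distinct, are obtained by taking one element from each list.

**Lemma 8.** *If $q$ is not anchored, there is a $k\le|q|$ for which this problem can be simulated by dynamic CQA for $q$, as follows.*

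- *Setting up takes $O(|\mathcal I|\,U^k)$ updates.*
- *Adding or removing a point of a row or of $v$ takes one update.*
- *A test of $i$, given a suitable box of side $s$, takes $O(s^{k-1})$ updates. They depend only on $i$ and the box, and they restore the instance.*

*Which boxes are suitable depends only on $q$. Either the box must contain $R_i\neq\emptyset$ (type I), or it must contain $v\neq\emptyset$ (type II).*

**Proof:** Take a cluster $K=\bigcap_{h\le k}\mathrm{at}(Z_h)$, an atom $A\in K$, and an interface variable $u$ outside $J=\mathrm{cl}_K(\mathrm{vars}(A))$. By omitting redundant zones we may assume $k\le|q|$.

For $i\in\mathcal I$ and $j\in[U]^k$, let $\theta_{i,j}(x)$ be a value that records $i$ if $x\notin J$, records $j_h$ for each $h$ with $x\in Z_h$, and records nothing else. For $G\in K$, the fact $\theta_{i,j}(G)$ carries all of $j$. It carries $i$ iff $\mathrm{vars}(G)\not\subseteq J$, and then so does its key.

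An atom $G\notin K$ has an empty relation between tests. During a test of $i$, it receives the facts $\theta_{i,j}(G)$ for all points $j$ of the box. There are at most $s^{k-1}$ of them, since $G$ misses some $Z_h$. The atoms of $K$ permanently contain all their facts $\theta_{i,j}$, except for the two atoms specified in each case below.

All relations, apart from that of the entry if there is one, then satisfy their keys. In every solution, all atoms of $K$ carry the same $j$. If $u$ occurs outside $K$, then any atom containing $u$ carries the tested $i$.

*Case 1: the cluster has no entry.* Then $u$ occurs in some $C\in K$ and outside $K$. Let $C$ contain $\theta_{i,j}(C)$ for $j\in R_i$, and let $A$ contain its facts for $j\in v$. The instance is consistent. If the box contains $R_i$, there is a solution iff $R_i\cap v\ne\emptyset$. This is type I.

*Case 2: the entry $F$ has $\mathrm{vars}(F)\subseteq J$.* Again $u$ occurs in some $C\in K$ and outside $K$. Let $C$ contain $\theta_{i,j}(C)$ for $j\notin R_i$. Let $F$ contain its facts for $j\in v$, which form a single block. If the box contains $v$, the repair that selects $j$ satisfies $q$ iff $j\notin R_i$. So $q$ is consistently true iff $R_i\cap v=\emptyset$. This is type II.

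*Case 3: the entry $F$ has $\mathrm{vars}(F)\not\subseteq J$.* Let $F$ contain $\theta_{i,j}(F)$ for $j\in R_i$, which gives one block for each $i$. Let $A$ contain its facts for $j\notin v$. Each block of $F$ also gets an extra fact $\theta_{i,j^*}(F)$, where $j^*$ consists of new values, so that no solution uses it. During a test of $i$ we remove the extra fact from block $i$.

A repair may select the extra facts in all other blocks. If the box contains $R_i$, it follows that $q$ is consistently true iff no $j\in R_i$ lies in $v$. This is type I. □

For $k=1$ this problem is close to Pătraşcu's multiphase problem [15], for which unconditional bounds are known [5, 9]. For general $k$ a test is allowed $s^{k-1}$ updates, so we must show that it costs substantially more than that. We prove that it needs a constant fraction of a probe per point. The proof combines cell sampling [14] with the treatment of frequently probed cells that Katz and Trevisan used for locally decodable codes [8].

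**Theorem 4.** *If $q$ is not anchored, then dynamic CQA for $q$ needs amortized time $\Omega((\log n)^{1/(k+3)})$, where $k\le|q|$ is as in Lemma 8.*

**Proof:** For an integer $s$, put
$$N=s^k,\qquad t=sN,\qquad U=2^{st}.$$
Given $n$, choose the largest $s$ with $U^{2ks}\le n$. Then $s=\Theta((\log n)^{1/(k+3)})$. Assume that the amortized time is at most $\gamma s$, for a sufficiently small constant $\gamma>0$. We derive a contradiction for all large $n$.

*The update sequence.* We define a set $\Lambda$ of *items* and put $m=|\Lambda|$. A random set $M\subseteq\Lambda$ omits each item independently with probability $1/(10N)$.

- For type I, the rows are the point sets of all $U^{ks}$ boxes, and $\Lambda=[U]^k$. We store $M$ by setting $v=\Lambda\setminus M$. A *trial* tests $s$ independent uniform boxes. The items of a test are the points of its box.
- For type II, $\mathcal I=[U]$ and $\Lambda=[U]\times[U]^k$. We store $M$ by setting $R_i=\{j:(i,j)\notin M\}$. A *trial* loads the points of a uniform box into $v$, tests $s$ independent uniform rows, and empties $v$. The items of the test of $i$ are the pairs $(i,j)$ for the points $j$ of the box.

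In both types, a test asks whether its items $e_1,\dots,e_N$ all belong to $M$. A trial takes $O(N)$ updates, which do not depend on $M$. An *epoch* stores a fresh $M$ and performs $m$ trials. After the setup, which takes $o(n)$ updates, we run $\Theta(n/(mN))$ epochs.

Choose uniformly an epoch, a trial in it, and a test in that trial. Their expected costs are $O(\gamma mt)$, $O(\gamma t)$ and $O(\gamma N)$, respectively. From now on, $M$ is the set of this epoch. Let $\pi$ comprise these three choices, the coins of the algorithm, and all random choices before the trial other than $M$. Let the *request* $\omega$ comprise the choices of the trial up to and including the test, and let $\omega_0$ be those before the test.

The variables $\pi,M,\omega$ are independent, and each $e_a$ is uniform in $\Lambda$. Furthermore:

$(*)$ Given $\omega_0$, or given $e_b$ for one $b\ne a$, the item $e_a$ takes each value with probability at most $1/U$.

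*A static table.* The memory at the start of the epoch is determined by $\pi$. Store the cells written between that moment and the start of the trial in a static dictionary of linear size and constant worst-case lookup time [6]. We allot it a table of $mt$ cells, and flag the table as invalid if the dictionary does not fit.

Knowing $\pi$, we can simulate a request by probing this table. We *accept* the request if the table is valid, the simulation makes at most $t$ probes, at most $N/4$ of them occur during the test, and the test reports that all items are in $M$. The simulation stops before exceeding either limit.

By Markov's inequality, for small $\gamma$ the table fits and the limits hold with probability at least $9/10$. All items lie in $M$ with probability at least $9/10$. Hence a request is accepted with probability at least $1/2$. It is accepted with an item outside $M$ with probability at most $1/n$.

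*Most items receive no probe of their own.* Fix $\pi$ and $M$. A table cell is *heavy* for the pair $(a,e)$ if it is probed with probability at least $U^{-1/4}$, conditional on $e_a=e$. Each pair has at most $tU^{1/4}$ heavy cells. A cell is *popular* if it is heavy for more than $U^{1/2}$ pairs. There are at most $NmtU^{-1/4}$ popular cells. A cell *serves* position $a$ of a request if it is not popular and is heavy for $(a,e_a)$.

The cells probed before the test are determined by $\omega_0$. The unpopular ones among them are heavy for at most $tU^{1/2}$ pairs in total. By $(*)$, one of them serves some position with probability at most $tU^{-1/2}$.

Similarly, given $e_b$, the cells that serve $b$ are heavy for at most $tU^{3/4}$ pairs in total. By $(*)$, some cell serves two positions with probability at most $NtU^{-1/4}$.

Both probabilities are $o(1)$. Outside these events, the probed cells serve at most $N/4$ positions. Call position $a$ *free* if the request is accepted and no probed cell serves $a$. Averaging also over $\pi$ and $M$, the expected number of free positions is at least $(1/2-o(1))\cdot 3N/4\ge N/3$.

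For given $\pi$ and $M$, call an item $e$ *easy* if, for some $a$,
$$\Pr[\,a\text{ is free}\mid e_a=e\,]\ge1/6.$$
Since each $e_a$ is uniform, the expected number of easy items is at least $m/6$.

*Sampling.* Draw a pool of $mU$ independent requests. Mark each table cell independently with probability $2^{-s/8}$, and *reveal* the marked cells and the popular cells. Let $M'$ consist of the items of those pool requests that are accepted while probing only revealed cells.

We claim that an easy item $e$ belongs to $M'$ with probability $1-o(1)$. Fix a position $a$ that witnesses that $e$ is easy, and scan the pool. Keep a request if $e_a=e$, position $a$ is free, and the request probes no unpopular cell probed by a request kept earlier.

The unpopular cells probed by kept requests are not heavy for $(a,e)$. While fewer than $U^{1/4}/(12t)$ requests have been kept, a new request with $e_a=e$ therefore probes one of them with probability at most $1/12$. So the next request is kept with probability at least $1/(12m)$. With probability $1-o(1)$, at least $U^{1/4}/(12t)$ requests are kept.

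Each kept request has all its unpopular cells marked with probability at least $2^{-st/8}=U^{-1/8}$. These events are independent, because the sets of cells are disjoint. Since $U^{1/8}/t\to\infty$, the claim follows.

*The contradiction.* By the claim, $|M'|\ge m/12$ with probability at least $1/12-o(1)$. The probability that $M'\not\subseteq M$ is at most $mU/n=o(1)$. By Markov's inequality, at most $m2^{-s/9}$ cells are revealed, except with probability $o(1)$. So all three of the following hold with probability at least $1/12-o(1)$: at most $m2^{-s/9}$ cells are revealed, $|M'|\ge m/12$, and $M'\subseteq M$.

Now fix $\pi$ and the pool, which are independent of $M$. The set $M'$ is determined by the addresses and contents of the revealed cells, and these take $s^{O(1)}$ bits per cell. With at most $m2^{-s/9}$ revealed cells, there are at most $\exp(m2^{-s/10})$ possibilities for $M'$. A fixed set of at least $m/12$ items lies in $M$ with probability at most $\exp(-m/(120N))$. The three events therefore hold together with probability at most
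$$\exp\bigl(m2^{-s/10}-m/(120N)\bigr)=o(1),$$
a contradiction. □

## 5 Conclusions

For primary keys and conjunctive queries without self-joins, we have determined when the dynamic problem raised in [12] has a randomized solution in constant amortized time. The algorithm needs no bound on the number of violations. No query in the class has a cost strictly between a constant and $(\log n)^{\Omega(1)}$.

Combined with [11], Theorem 1 shows that every such query with constant update time has a first-order rewriting. Example 1 shows that the converse fails. The additional requirement concerns how keys connect the atoms of a cluster to its interface, and Example 3 shows that several zones may have to be considered at once.

Several questions remain open. We have not tried to optimize the exponent in Theorem 4, and we do not classify the remaining queries into those with polylogarithmic and those with larger update time. We do not know whether randomization and amortization are needed in Theorem 2. Finally, for general functional dependencies the set-based and cardinality-based repairs differ. The comparison in [12] suggests that the two semantics may then have different boundaries for constant update time.
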